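\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\overline{B}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{A sharp lower bound on the number of balls in criteria for convergence in distribution of random closed sets and normal integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger characterised convergence in distribution of random closed sets and of normal integrands by means of finite collections of closed balls. We ask how many balls must be used at a time in Euclidean $\R^d$, $d\ge 2$. If the limit set consists of $k\ge2$ random points with a continuous joint density, then at least $\lceil dk/(d+1)\rceil$ balls are needed. This many suffice, for arbitrary approximating nets, if the limit is concentrated sufficiently close to a configuration whose Delaunay graph has a Hamiltonian path. Sufficiently close to an arbitrary configuration, at most $k-(k-d)/(2d+1)$ balls are needed. The same bounds hold for epi-convergence in distribution to the distance function of the limit set and, for small $\epsilon$, for upper-Fell convergence of the sets of $\epsilon$-optimal solutions.
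\end{abstract}

\section{Introduction}

Let $d\ge2$ and let $\R^d$ carry the Euclidean norm, with closed balls $\cB(c,r)$, $r\ge0$. We write $\F$ for the family of its closed subsets. The \emph{Fell topology} $\tau_F$ is generated by the sets $\{F: F\cap K=\emptyset\}$, $K$ compact, and $\{F:F\cap G\ne\emptyset\}$, $G$ open. The sets of the first kind generate the \emph{upper Fell topology} $\tau_{uF}$. Further, $S$ denotes the space of lower semicontinuous functions $f:\R^d\to[-\infty,\infty]$, and $I_B(f):=\inf_B f$. The \emph{epi-topology} $\tau_e$ is generated by the sets $\{I_K>b\}$ and $\{I_G<b\}$, $b \in \R$. Both $(\F,\tau_F)$ and $(S,\tau_e)$ are compact and metrisable, see Molchanov \cite{Mol}. Their Borel random elements are called \emph{random closed sets} and \emph{normal integrands}. We put
$$
\rho_F(c):=\operatorname{dist}(c,F)\qquad\text{and}\qquad [x]:=\{x_1,\dots,x_k\}\quad\text{for }x\in(\R^d)^k .
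$$

Fix a countable dense set $E_0\subseteq\R^d$. For a given random closed set $C$, Ferger \cite[Theorem 1]{Fer} constructs a countable dense set $D$ of radii such that a net $(C_\alpha)$ converges in distribution to $C$ if and only if, for every $m\in\mathbb N$,
\begin{equation}\label{critC}
\PP_\alpha(C_\alpha\cap U\ne\emptyset)\to\PP(C\cap U\neq\emptyset)\quad\text{for all }U=\bigcup_{j=1}^m\cB(c_j,r_j),\ c_j\in E_0,\ r_j\in D .
\end{equation}
Likewise, by \cite[Theorem 3]{Fer}, $Z_\alpha\dto Z$ in $(S,\tau_e)$ if and only if, for every $m\in\mathbb N$,
\begin{equation}\label{critZ}
\PP_\alpha\big(I_{\cB(c_j,r_j)}(Z_\alpha)>r_j+q_j,\ j\le m\big)\to\PP\big(I_{\cB(c_j,r_j)}(Z)>r_j+q_j,\ j\le m\big)
\end{equation}
for all $c_j\in E_0$, $r_j\in D$ and $q_j\in\mathbb Q$, where $D$ now depends on $Z$.

These criteria reduce centres, radii and levels to countable sets. Our subject is how far the remaining parameter $m$ can be reduced. Let $m(C)\in\mathbb N\cup\{\infty\}$ be the least $m$ such that every net of random closed sets satisfying (\ref{critC}) for this $m$ converges in distribution to $C$. Define $m(Z)$ in the same way from (\ref{critZ}). No assumption is made on the approximating nets.

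Suppose that $C$ consists of $k\ge 2$ random points with a continuous joint density. The usual way to recover its distribution, through factorial moment measures, takes one small ball for each point. We prove that always
\begin{equation}\label{main}
m(C)\ \ge\ \Big\lceil\frac{dk}{d+1}\Big\rceil=k-\Big\lfloor\frac{k}{d+1}\Big\rfloor ,
\end{equation}
and that this bound is best possible for all $d,k\ge2$. Equality holds whenever $C$ is concentrated sufficiently close to a configuration whose Delaunay graph has a Hamiltonian path. For example, if three random points in the plane stay close enough to three distinct fixed points, then their distribution is determined by pairs of discs. For limits that are not concentrated near one configuration we prove only the lower bound.

Section 2 contains the proof of (\ref{main}), which rests on a differential operator that annihilates the indicators of all hitting events at once. In section 3 we show that the bound is attained. Section 4 carries both results over to normal integrands, and section 5 to their $\epsilon$-optimal solutions. Three auxiliary lemmas are proved in the appendix.

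\section{A lower bound for weak convergence on $(\F,\tau_F)$}

Call two random closed sets \emph{$m$-equivalent} if they hit every union of $m$ closed balls with the same probability. Balls may be repeated. This holds if and only if the vectors $(\rho_C(c_j))_{j\le m}$ and $(\rho_{C'}(c_j))_{j\le m}$ have the same distribution for all $c_1,\dots,c_m$. Call two normal integrands \emph{$m$-equivalent} if their infima over any $m$ closed balls have the same joint distribution.

\begin{lemma}\label{reduction}
We have $m(C)\le m$ if and only if every random closed set that is $m$-equivalent to $C$ has the distribution of $C$. The same holds for normal integrands.
\end{lemma}

\begin{proof}
Necessity follows by considering constant nets. We prove sufficiency for integrands. Assume (\ref{critZ}), and let $P$ and $P_\alpha$ be the distributions of $Z$ and $Z_\alpha$. By compactness it is enough to show that every weak cluster point $P'$ of $(P_\alpha)$ agrees with $P$ on the sets $\mathbf O=\bigcap_{j\le m}\{I_{K_j}>b_j\}$, where the $K_j$ are closed balls and $b_j\in\R$.

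Choose balls $K_j^n\downarrow K_j$ and levels $b_j^n\downarrow b_j$ that are admissible in (\ref{critZ}), with $K_j\subseteq\operatorname{int}K_j^n$ and $b_j^n>b_j$. The set $\mathbf O_n=\bigcap_j\{I_{K_j^n}>b_j^n\}$ is open, the set $\mathbf F_n=\bigcap_j\{I_{\operatorname{int}K_j^n}\ge b_j^n\}$ is closed, and $\mathbf O_n\subseteq\mathbf F_n\subseteq\mathbf O$. The Portmanteau theorem gives
$$
P'(\mathbf O_n)\le\lim_\alpha P_\alpha(\mathbf O_n)=P(\mathbf O_n)\le P'(\mathbf F_n)\le P'(\mathbf O).
$$
By lower semicontinuity $\mathbf O_n\uparrow\mathbf O$, whence $P'(\mathbf O)=P(\mathbf O)$. For random closed sets, let $\mathbf O$, $\mathbf O_n$ and $\mathbf F_n$ consist of the sets missing $\bigcup_jK_j$, $\bigcup_jK_j^n$ and $\bigcup_j\operatorname{int}K_j^n$, respectively.
\end{proof}

A configuration has $dk$ parameters and a union of $m$ balls has $m(d+1)$. This count alone proves nothing, since even a countable family of sets can determine all measures. It becomes decisive for \emph{semialgebraic} families, that is, those defined by finitely many polynomial sign conditions.

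\begin{proposition}\label{elim}
Let $p<N$, let finitely many semialgebraic sets $\Sigma\subseteq\R^N\times\R^p$ be given, and let $W\subseteq\R^N$ be open and non-empty. Then there is a function $g\in C_c^\infty(W)$, $g\ne0$, such that $\int g\,dx=0$ and
$$
\int_{\{x:\,(x,y)\in\Sigma\}}g(x)\,dx=0\quad\text{for each of the sets $\Sigma$ and every }y\in\R^p .
$$
\end{proposition}

\begin{proof}
Let $f_1,\dots,f_L$ be non-zero polynomials in $(x,y)$ whose signs determine membership in each $\Sigma$. For $J\subseteq\{1,\dots,L\}$ put $f_J:=\prod_{l\in J}f_l^2$, and let $b$ bound the degrees of all $f_J$. For multi-indices with $|\beta|,|\gamma|\le n$, induction on $|\gamma|$ shows that
$$
x^\beta\partial_x^\gamma f_J^{\,s}=h_{J\beta\gamma}\,f_J^{\,s-n}\quad\text{on }\{f_J>0\},
$$
where $h_{J\beta\gamma}$ is a polynomial in $(x,y)$ of degree at most $n(b+1)$ with coefficients in $\R[s]$. There are $\binom{n+N}{N}^2$ vectors $(h_{J\beta\gamma})_J$. They lie in a space of dimension $2^L\binom{n(b+1)+N+p}{N+p}$ over the field $\R(s)$. As $2N>N+p$, they are linearly dependent for large $n$.

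Clear denominators in a dependence relation and cancel the common power of $s$. This gives polynomials $\kappa_{\beta\gamma}(s)$, not all vanishing at $s=0$, such that
$$
\mathcal L_s:=\sum_{\beta,\gamma}\kappa_{\beta\gamma}(s)\,x^\beta\partial_x^\gamma\quad\text{satisfies}\quad\mathcal L_sf_J^{\,s}=0\ \text{ on }\{f_J>0\}\ \text{ for all }J .
$$
The coefficients of $\mathcal L_0$ are polynomials in $x$, not all zero, so they do not all vanish on $W$. Hence there is $\varphi\in C_c^\infty(W)$ with $g:=\mathcal L_0^*\varphi\ne0$, where $^*$ denotes the formal adjoint.

Fix $\Sigma$ and $y$, and let $J:=\{l:f_l(\cdot,y)\not\equiv0\}$. The set $O:=\{x:(x,y)\in\Sigma,\ f_J(x,y)>0\}$ differs from the section of $\Sigma$ by a null set. It is a union of connected components of $\{f_J(\cdot,y)>0\}$, so $f_J(\cdot,y)$ vanishes on its boundary. For real $s>n$ the function $1_Of_J(\cdot,y)^s$ is therefore of class $C^n$ on $\R^N$, and $\mathcal L_s$ annihilates it. Thus
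$$
\int_Of_J(x,y)^s\,\mathcal L_s^*\varphi(x)\,dx=0\qquad(s>n).
$$
The left side is holomorphic for $\operatorname{Re}s>0$ and so vanishes for all $s>0$. Letting $s\downarrow0$ gives $\int_Og\,dx=0$ by dominated convergence. The same argument with $J=\emptyset$ and $O=\R^N$ gives $\int g\,dx=0$.
\end{proof}

We say that $C$ satisfies condition $(\mathrm D_k)$ if there are $\eta>0$ and a non-empty open set $W\subseteq(\R^d)^k$ such that
$$
\PP(C\in\mathbf B)\ge\eta\operatorname{Leb}\{x\in W:[x]\in\mathbf B\}\quad\text{for all Borel sets }\mathbf B\subseteq\F .
$$
This holds in particular if $C=[\xi]$ and $\xi$ has a continuous density on $(\R^d)^k$.

\begin{theorem}\label{lower}
If $C$ satisfies $(\mathrm D_k)$, then $m(C)\ge\lceil dk/(d+1)\rceil$.
\end{theorem}

\begin{proof}
Let $m(d+1)<dk$. Shrink $W$ to a product of $k$ open balls with disjoint closures. Then $x\mapsto[x]$ is a homeomorphism of $\overline W$ onto its image in $\F$. Apply Proposition \ref{elim} with $y=(c_j,r_j)_{j\le m}$ and
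$$
\Sigma=\{(x,y):|x_i-c_j|^2\le r_j^2\text{ for some }i,j\},
$$
and scale $g$ so that $|g|\le\eta$. Let $Q$ be the distribution of $C$, and let $\mu\ne0$ be the image of $g\,dx$ under $x\mapsto[x]$. Then
\begin{equation}\label{Qpm}
Q^\pm:=Q\pm\mu
\end{equation}
are probability measures different from $Q$. They give every union of $m$ balls the same hitting probability as $Q$ does. By Lemma \ref{reduction}, $m(C)>m$.
\end{proof}

The convergence-determining classes of Norberg \cite{Nor}, Salinetti and Wets \cite{SW} and Ferger \cite{Fer} place no bound on the number of balls. That simple test sets may fail to determine a point process is classical: Moran \cite{Mor} constructed a non-Poisson process with Poisson counts in all intervals, see also Sz\'asz \cite{Sza}. Lachi\`eze-Rey and Molchanov \cite{LM} treat the existence, as opposed to the uniqueness, of random sets with prescribed contact distributions. We know of no earlier bound of the type (\ref{main}).

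The counting of derivatives of $f^s$ in Proposition \ref{elim} is Bernstein's method \cite{Ber}, and its use for eliminating variables follows Zeilberger \cite{Zei}. For half-spaces whose normals lie in an algebraic hypersurface, non-uniqueness is known from work on the Cram\'er--Wold theorem, see \cite{CFR}.

\begin{remark}
The proof applies to every semialgebraic family of test sets with fewer than $dk$ parameters. So (\ref{main}) also holds for the balls of any norm with a semialgebraic unit ball, and unions of axis-parallel rectangles need at least $k/2$ members.
\end{remark}

\section{Weak convergence on $(\F,\tau_F)$ with fewer balls than points}

A \emph{configuration} is a tuple $a=(a_1,\dots,a_k)$ of distinct points. For a pair $e=\{i,j\}$ let $H_e$ be the hyperplane bisecting $a_i$ and $a_j$, and consider its relatively open subset
$$
\Phi_e:=\{c\in H_e:|c-a_i|<|c-a_l|\text{ for all }l\notin e\}.
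$$
The \emph{Delaunay graph} $G(a)$ has the vertices $1,\dots,k$, and its edges are the pairs $e$ with $\Phi_e\ne\emptyset$. Let $\nu(a)$ be the largest number of vertex-disjoint subtrees of $G(a)$ with $d+1$ vertices each.

\begin{theorem}\label{upper}
For every configuration $a$ of $k\ge2$ points there is $\delta>0$ with the following property. If $C=[\xi]$, where $\xi$ is any random vector in $X_\delta:=\prod_{i\le k}\cB(a_i,\delta)$, then $m(C)\le k-\nu(a)$.
\end{theorem}

We shall assign one ball to each edge of each tree. The next identity shows that a single ball gives access to the bisector of the two endpoints.

\begin{lemma}\label{green}
Let $H$ be the bisector of two distinct points $z,z'$, and let $u(c):=\min\{|c-z|^2,|c-z'|^2\}$. For $\psi\in C_c^\infty(\R^d)$ and $f\in C^\infty(\R)$,
$$
2|z-z'|\int_H\psi\,f'(u)\,d\mathcal H^{d-1}=\int_{\R^d}\Big(\psi\,\big(4uf''(u)+2d\,f'(u)\big)-f(u)\,\Delta\psi\Big)\,dc ,
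$$
where $\mathcal H^{d-1}$ is surface measure.
\end{lemma}

\begin{proof}
On either side of $H$ we have $\Delta (f\circ u)=4uf''(u)+2d\,f'(u)$, and the outward normal derivative of $f\circ u$ on $H$ is $|z-z'|f'(u)$. Add Green's second identity for the two half-spaces. The terms containing the normal derivative of $\psi$ cancel.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $\nu=\nu(a)$ disjoint subtrees with $d+1$ vertices. Let $\mathcal E$ be the set of their $d\nu$ edges and $J$ the set of the remaining vertices. Then
$$
m:=|\mathcal E|+|J|=k-\nu\ge\lceil 2k/3\rceil\ge2 .
$$

\emph{Step 1: an analytic family of functions.} For $e=\{i,j\}\in\mathcal E$ with $i<j$ put $v_e:=a_j-a_i$. For $c\in H_e$ and $x$ near $a$, the line $c+\R v_e$ meets the bisector of $x_i$ and $x_j$ at $c+\beta_ev_e$, where
$$
\beta_e(x,c):=\frac{|c-x_j|^2-|c-x_i|^2}{2\,v_e\cdot(x_j-x_i)} .
$$
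Put $u_e(x,c):=|c+\beta_ev_e-x_i|^2=|c+\beta_ev_e-x_j|^2$ and
$$
U_{e,i}:=u_e-|v_e|^2\beta_e,\qquad U_{e,j}:=u_e+|v_e|^2\beta_e .
$$
We have $\beta_e(a,c)=0$ and $2(c-a_i)\cdot v_e=|v_e|^2=-2(c-a_j)\cdot v_e$. Differentiating the two expressions for $u_e$ with respect to $x$ therefore gives
\begin{equation}\label{dU}
dU_{e,l}=2(a_l-c)\cdot dx_l\quad\text{at }x=a,\qquad l\in e .
\end{equation}
Define
$$
\phi(x,\omega):=\sum_{e\in\mathcal E}\sum_{l\in e}\lambda_{e,l}\,U_{e,l}(x,c_e)+\sum_{i\in J}|x_i-c_i|^2 .
$$
The parameter $\omega$ consists of the points $c_e\in H_e$, the real numbers $\lambda_{e,l}$ and the points $c_i\in\R^d$. Its dimension is $(d+1)|\mathcal E|+d|J|=dk$.

By (\ref{dU}), the map $\omega\mapsto\frac12\nabla_x\phi(a,\omega)$ is the product of the maps $\Lambda$ of Lemma \ref{tree} in the appendix, one for each tree, and the maps $c_i\mapsto a_i-c_i$, $i\in J$. That lemma provides a point $\omega^0$, with $c_e^0\in\Phi_e$ and $c_i^0=a_i$, at which $\partial_x\partial_\omega\phi(a,\omega^0)$ is invertible.

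Now choose $\theta>0$, and then $\delta>0$, so small that the following hold for all $x\in X_\delta$.
\begin{itemize}
\item[(i)] If $e=\{i,j\}\in\mathcal E$, $i<j$, and $c\in H_e$ with $|c-c_e^0|<\theta$, then $v_e\cdot(x_j-x_i)>0$ and $|\beta_e(x,c)|\le\theta$. Moreover, $\rho_{[x]}=\rho_{\{x_i,x_j\}}$ at the points $c+tv_e$ with $|t|<2\theta$.
\item[(ii)] If $i\in J$ and $|c-a_i|<\theta$, then $\rho_{[x]}(c)=|c-x_i|$.
\item[(iii)] The balls $\cB(a_i,2\delta)$ are disjoint, and Lemma \ref{unique} in the appendix applies to $\phi$ and to measures on $X_\delta$.
\end{itemize}
Let $C'$ be $m$-equivalent to $C$. By Lemma \ref{reduction} we must show that $C'$ has the distribution of $C$.

\emph{Step 2: $C'$ has $k$ points.} The complement of $\bigcup_i\cB(a_i,\delta)$ is a countable union of closed balls. Each is missed by $C$, and hence almost surely by $C'$. Similarly, $C'$ almost surely hits each $\cB(a_i,\delta)$. If $C'$ has two points in $\cB(a_i,\delta)$, then it hits two disjoint closed balls with rational centres and radii inside $\cB(a_i,2\delta)$. The set $C$ never does so. Since $m\ge2$, inclusion-exclusion shows that almost surely $C'$ does not either. Thus $C'=[\xi']$ almost surely, for a random vector $\xi'$ in $X_\delta$. Let $\sigma$ be the difference of the distributions of $\xi$ and $\xi'$.

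\emph{Step 3: $\sigma=0$.} Call a function on $X_\delta$ a \emph{one-ball function} if it has the form
$$
x\mapsto\int h\big(c,\rho_{[x]}(c)\big)\,\pi(dc),
$$
with $h$ continuous and $\pi$ a finite measure of compact support. By $m$-equivalence and Fubini's theorem, every product of $m$ one-ball functions has $\sigma$-integral zero.

By (ii), $|x_i-c_i|^{2n}$ is a one-ball function for $i\in J$, $|c_i-a_i|<\theta$ and $n\in\mathbb N_0$. For $e=\{i,j\}\in\mathcal E$ and $q,n\in\mathbb N_0$, apply Lemma \ref{green} to $x_i,x_j$ with
$$
f(u)=\frac{u^{n+1}}{n+1},\qquad\psi(c+tv_e)=\chi(c)\,\psi_1(t)\quad(c\in H_e,\ t\in\R).
$$
Here $\chi$ is smooth with compact support in $\{c \in H_e: |c-c_e^0|<\theta\}$, and $\psi_1\in C_c^\infty(-2\theta,2\theta)$ equals $t^q$ on $[-\theta,\theta]$. By (i), the right side in Lemma \ref{green} is a one-ball function. We parametrise the bisector by $c\mapsto c+\beta_e(x,c)v_e$. The left side then becomes
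$$
w_e(x)\int_{H_e}\chi(c)\,\beta_e(x,c)^q\,u_e(x,c)^n\,\mathcal H^{d-1}(dc),\qquad w_e(x):=\frac{2|v_e|\,|x_j-x_i|^2}{v_e\cdot(x_j-x_i)}>0 .
$$
As $\chi$ approaches the unit mass at a point $c_e$, this tends to $w_e(x)\beta_e(x,c_e)^qu_e(x,c_e)^n$, uniformly on $X_\delta$.

Take one factor for each $e\in\mathcal E$ and one for each $i\in J$, which makes $m$ factors. It follows that the signed measure $\tau:=\big(\prod_ew_e\big)\sigma$ annihilates every polynomial in the functions $\beta_e(\cdot,c_e)$, $u_e(\cdot,c_e)$ and $|x_i-c_i|^2$. In particular,
$$
\int\phi(x,\omega)^n\,\tau(dx)=0\quad\text{for all $n\in\mathbb N_0$ and all $\omega$ near }\omega^0 .
$$
Lemma \ref{unique} gives $\tau=0$, and hence $\sigma=0$.
\end{proof}

\begin{corollary}\label{exact}
Let $C$ be as in Theorem \ref{upper} and satisfy $(\mathrm D_k)$. Then
$$
\frac{k-d}{2d+1}\ \le\ k-m(C)\ \le\ \frac{k}{d+1}.
$$
If $G(a)$ has a Hamiltonian path, or if $k\le2d+1$, then
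$$
m(C)=\Big\lceil\frac{dk}{d+1}\Big\rceil .
$$
\end{corollary}

\begin{proof}
Theorems \ref{lower} and \ref{upper} give $\nu(a)\le k-m(C)\le\lfloor k/(d+1)\rfloor$. Lemma \ref{tough} in the appendix gives $\nu(a)\ge(k-d)/(2d+1)$. For $k\le2d+1$ this forces $\nu(a)=\lfloor k/(d+1)\rfloor$. Cutting a Hamiltonian path into pieces of $d+1$ vertices yields the same value.
\end{proof}

Collinear configurations and rectangular blocks of $\mathbb Z^d$ have Hamiltonian paths. So do their small perturbations, because edges of $G(a)$ persist under such perturbations. Hence (\ref{main}) is attained for all $d,k\ge2$.

\begin{remark}
The saving depends on the metric, which \cite{Fer} leaves to be chosen. Let $a_i=(i,0,\dots,0)$ and $\delta<1/4$, and let $C$ be as in Corollary \ref{exact}. With the balls of the maximum norm, no $m<k$ suffices.

To see this, let $h_1,\dots,h_k$ be the last coordinates of the points and fix all other coordinates. A cube misses $[x]$ if and only if $h_i\notin[s,t]$ for all $i$ in some index set $M$. If $|M|\ge2$, then $t-s\ge1-2\delta>2\delta$. So for $M\ne\emptyset$ the indicator of missing the cube is $1\{\max_Mh_i<s\}+1\{\min_Mh_i>t\}$. A product of $m$ such indicators is a sum of indicators from finitely many semialgebraic families with $m$ parameters. Apply Proposition \ref{elim} with $N=k$ and $p=m$, multiply $g$ by a bump function of the other coordinates, and conclude as in Theorem \ref{lower}.
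\end{remark}

\begin{remark}
We have not determined $m(C)$ exactly when $\nu(a)<\lfloor k/(d+1)\rfloor$. Nor do we know whether (\ref{main}) is an equality for widely spread limits, such as $k$ independent standard normal points.
\end{remark}

\section{Weak convergence on $(S,\tau_e)$}

The distance function of a non-empty random closed set is a $1$-Lipschitz normal integrand. It needs essentially as many balls as the set itself, although the approximating integrands in (\ref{critZ}) are only assumed to be lower semicontinuous.

\begin{theorem}\label{epi}
Let $C$ be an almost surely non-empty random closed set and $Z=\rho_C$. Then
$$
m(C)\le m(Z)\le\max\{m(C),2\}.
$$
In particular, Theorems \ref{lower} and \ref{upper} and Corollary \ref{exact} hold for such $C$ with $m(Z)$ in place of $m(C)$.
\end{theorem}

\begin{proof}
We use Lemma \ref{reduction} throughout. For $f\in S$ and compact $K$, the set $\{f\le0\}$ misses $K$ if and only if $I_K(f)>0$. Hence $f\mapsto\{f\le0\}$ is measurable and maps $m$-equivalent integrands to $m$-equivalent sets. Conversely, $I_{\cB(c,r)}(\rho_F)=(\rho_F(c)-r)^+$ shows that $m$-equivalent sets have $m$-equivalent distance functions. Since $F=\{\rho_F\le0\}$, the first inequality follows.

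Now let $m\ge\max\{m(C),2\}$ and let $Z'$ be $m$-equivalent to $Z$. Since $m\ge2$, almost surely
$$
0\le I_{\cB(c,r)}(Z')\le I_{\cB(c',r)}(Z')+|c-c'|<\infty
$$
for all rational $c,c'$ and rational $r>0$. Let these balls shrink to two given points while containing them. Lower semicontinuity shows that $Z'$ is finite, non-negative and $1$-Lipschitz.

The set $C':=\{Z'\le0\}$ is $m$-equivalent to $C$, and so has the same distribution. The Lipschitz property gives $Z'\le\rho_{C'}$. For fixed $c$, both $Z'(c)$ and $\rho_{C'}(c)$ are distributed as $\rho_C(c)$, so they are almost surely equal. By continuity $Z'=\rho_{C'}$ almost surely. Thus $Z'$ has the distribution of $Z$.
\end{proof}

\section{Applications to sets of $\epsilon$-optimal solutions}

For $f\in S$ and $\epsilon\ge0$ put $A(f,\epsilon):=\{f\le\inf f+\epsilon\}$. Ferger \cite[Theorems 5 and 7]{Fer} deduces two conclusions from epi-convergence in distribution. First,
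\begin{equation}\label{uF}
A(Z_\alpha,\epsilon)\dto A(Z,\epsilon)\quad\text{in }(\F,\tau_{uF}).
\end{equation}
Second, asymptotically tight measurable selections $\zeta_\alpha$ of $A(Z_\alpha,\epsilon)$ satisfy
\begin{equation}\label{cap}
\limsup_\alpha\PP_\alpha(\zeta_\alpha\in F)\le\PP\big(A(Z,\epsilon)\cap F\ne\emptyset\big)\quad\text{for all }F\in\F .
\end{equation}
These conclusions are weaker than epi-convergence, but the lower bound applies to them as well.

\begin{theorem}\label{opt}
Let $C=[\xi]$, with $\xi$ a random vector in $(\R^d)^k$, satisfy $(\mathrm D_k)$, and let $Z=\rho_C$.
\begin{itemize}
\item[(1)] Let $m<dk/(d+1)$. For every sufficiently small $\epsilon\ge0$ there is a constant net of coercive $1$-Lipschitz integrands that satisfies (\ref{critZ}) and violates both (\ref{uF}) and, for some measurable selection, (\ref{cap}).
\item[(2)] Let $C$ be as in Theorem \ref{upper} and $m\ge k-\nu(a)$. Then (\ref{critZ}) implies (\ref{uF}) and (\ref{cap}) for every $\epsilon\ge0$.
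\end{itemize}
\end{theorem}

\begin{proof}
Part (2) follows from Theorem \ref{epi} and the results just quoted.

For (1), take $W$ and $Q^\pm$ as in (\ref{Qpm}), and let $C^\pm$ have distribution $Q^\pm$. These sets are non-empty and finite. The integrands $Z^\pm:=\rho_{C^\pm}$ are $m$-equivalent to $Z$. Let $2\epsilon$ be smaller than all distances between the $k$ factors of $W$. Then
$$
x\mapsto A(\rho_{[x]},\epsilon)=[x]+\cB(0,\epsilon)
$$
is continuous and injective on $\overline W$. Hence $A(Z^+,\epsilon)$ and $A(Z,\epsilon)$ have different distributions. By the uniqueness part of Choquet's theorem \cite{Mol}, they hit some compact set $K$ with different probabilities. For $Z^-$ the difference has the opposite sign. So one of $Z^\pm$, call it $Z'$, satisfies
$$
\PP\big(A(Z',\epsilon)\cap K\ne\emptyset\big)>\PP\big(A(Z,\epsilon)\cap K\ne\emptyset\big).
$$
The sets hitting $K$ form a $\tau_{uF}$-closed family, so (\ref{uF}) fails for $Z_\alpha\equiv Z'$. By the fundamental selection theorem \cite{Mol}, $A(Z',\epsilon)$ has a measurable selection that lies in $K$ whenever $A(Z',\epsilon)$ hits $K$. Being a single random vector it is tight, and it violates (\ref{cap}) with $F=K$.
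\end{proof}

Thus, if $C$ is as in Corollary \ref{exact}, $G(a)$ has a Hamiltonian path and $\epsilon$ is small, the exact threshold for (\ref{uF}) and for (\ref{cap}) is again $\lceil dk/(d+1)\rceil$.

\section{Appendix}

\begin{lemma}\label{unique}
Let $\phi(x,\omega)$ be real-analytic near $(a,\omega^0)\in\R^N\times\R^N$, and let $\partial_x\partial_\omega\phi(a,\omega^0)$ be invertible. Then there is $\delta>0$ with the following property. If a finite signed measure $\tau$ on $\{|x-a|\le\delta\}$ satisfies $\int\phi(x,\omega)^n\tau(dx)=0$ for all $n\in\mathbb N_0$ and all $\omega$ in some neighbourhood of $\omega^0$, then $\tau=0$.
\end{lemma}

\begin{proof}
We may assume that $a=0$, that $\omega^0=0$ and, by the binomial theorem, that $\phi(0,\omega)=0$. Extend $\phi$ holomorphically and put $y:=\nabla_\omega\phi(x,\omega)$. Then $(y,\omega)$ is a holomorphic coordinate system near the origin, and $y=0$ where $x=0$.

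Let $\Pi_R$ be the open polydisc of radius $R$ in these coordinates. Fix $r>0$ so small that the chart covers the closure of $\Pi_{4r}$ and contains the points $x=0$, $|\omega|_\infty\le r$. For small $\delta$, all points with $|x|\le\delta$ and $|\omega|_\infty\le r$ lie in $\Pi_{2r}$ and satisfy $|\phi|\le b_1\delta$, with $b_1$ independent of $\delta$.

For $g$ holomorphic on $\Pi_R$, where $3r\le R\le4r$, put
$$
M_n[g](\omega):=\frac1{n!}\int g\big(y(x,\omega),\omega\big)\,\phi(x,\omega)^n\,\tau(dx),\qquad|\omega|_\infty<r .
$$
This function is holomorphic in $\omega$. By the hypothesis and the identity theorem, $M_n[g]=0$ whenever $g$ depends on $\omega$ only. Write $g=g(0,\omega)+\sum_iy_i\Theta_ig$, where
$$
\Theta_ig:=\frac{g(y_1,\dots,y_i,0,\dots,0,\omega)-g(y_1,\dots,y_{i-1},0,\dots,0,\omega)}{y_i}.
$$
By the Schwarz lemma, $\sup_{\Pi_R}|\Theta_ig|\le(2/R)\sup_{\Pi_R}|g|$.

Let $L_i$ denote differentiation with respect to $\omega_i$ at fixed $x$. In the coordinates $(y,\omega)$ it is a vector field with bounded holomorphic coefficients on $\Pi_{4r}$, and $L_i\phi=y_i$. Differentiation under the integral gives $\partial_{\omega_i}M_{n+1}[h]=M_{n+1}[L_ih]+M_n[y_ih]$. Consequently,
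\begin{equation}\label{rec}
M_n[g]=\sum_{i=1}^N\Big(\partial_{\omega_i}M_{n+1}[\Theta_ig]-M_{n+1}[L_i\Theta_ig]\Big).
\end{equation}

For $0\le s\le r/2$ let $K_n(s)$ be the supremum of $|M_n[g](\omega)|$ over all $|\omega|_\infty\le s$ and all $g$ that are holomorphic and bounded by $1$ on $\Pi_{4r-s}$. Apply Cauchy's estimate to $\partial_{\omega_i}$ in the first term of (\ref{rec}) and to $L_i$ in the second. This yields
$$
K_n(s)\le\frac{b_2}{t}\,K_{n+1}(s+t)\qquad(t>0,\ s+t\le r/2),
$$
where $b_2$ depends only on $\phi$ and $r$. Also $K_n(r/2)\le\|\tau\|(b_1\delta)^n/n!$. Iterating $n$ times with $t=r/(2n)$, we obtain
$$
K_0(0)\le\Big(\frac{2b_2n}{r}\Big)^n\,\|\tau\|\,\frac{(b_1\delta)^n}{n!}\le\|\tau\|\Big(\frac{2\mathrm e\,b_1b_2\,\delta}{r}\Big)^n .
$$
If $2\mathrm e\,b_1b_2\delta<r$, it follows that $K_0(0)=0$. Every polynomial in $x$ is a bounded holomorphic function on $\Pi_{4r}$. So all moments of $\tau$ vanish, and $\tau=0$.
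\end{proof}

Lemma \ref{unique} belongs to the circle of local uniqueness theorems for analytic Radon transforms, see Boman and Quinto \cite{BQ} and Mazzucchelli, Salo and Tzou \cite{MST}, and we do not claim it as new. The elementary proof above combines the moment argument of Strichartz \cite{Str} with the shrinking-domain estimate familiar from the Cauchy--Kovalevskaya theorem.

\begin{lemma}\label{tree}
Let $T$ be a tree on $\{0,\dots,d\}$ and let $a_0,\dots,a_d\in\R^d$ be distinct. Define
$$
\Lambda:\prod_{e\in T}(H_e\times\R^2)\to(\R^d)^{d+1},\qquad\Lambda_i:=\sum_{e\ni i}\lambda_{e,i}\,(a_i-c_e),
$$
where $e$ runs over the edges of $T$. Then the Jacobian of $\Lambda$ is non-zero on a dense set.
\end{lemma}

\begin{proof}
Both spaces have dimension $d(d+1)$, and the Jacobian is a polynomial. By Sard's theorem it suffices to show that the image of $\Lambda$ has an interior point.

For $e=\{i,j\}$ let $R_e$ be the linear reflection in $(a_j-a_i)^\perp$. Then $a_j-c=R_e(a_i-c)$ for $c\in H_e$. Since $T$ is a tree, there are orthogonal maps $O_i$ with $O_j=O_iR_e$ along every edge. Hence
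$$
z_e(c):=O_i(a_i-c)=O_j(a_j-c),\qquad c\in H_e .
$$
These vectors form an affine hyperplane missing the origin. Their non-zero multiples therefore form the complement $\Gamma_e$ of a linear hyperplane.

Consider vectors $t_0,\dots,t_d\in\R^d$ of which any $d$ are linearly independent. There is a unique relation $\sum_i\kappa_it_i=0$ with $\kappa_0=1$. All $\kappa_i$ are non-zero and depend continuously on $(t_i)$. For $e=\{i,j\}$ let $s_{e,i}$ be the sum of $\kappa_lt_l$ over the component of $T-e$ that contains $i$. Then
$$
s_{e,j}=-s_{e,i}\ne0\qquad\text{and}\qquad\sum_{e\ni i}s_{e,i}=\kappa_it_i .
$$
The tuples $(t_i)$ with $s_{e,i}\in\Gamma_e$ for all $e$ form an open set. It is non-empty, because the condition holds after almost every common rotation of the $t_i$. For such a tuple we can choose $c_e\in H_e$ and real numbers $\lambda_{e,i}$ with $s_{e,i}/\kappa_i=\lambda_{e,i}z_e(c_e)$ for both $i\in e$. Then $\Lambda_i=O_i^{-1}t_i$ for all $i$.
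\end{proof}

\begin{lemma}\label{tough}
Let $a$ be a configuration of $k$ points in $\R^d$. For every set $Y$ of vertices, $G(a)-Y$ has at most $|Y|+1$ components. Moreover, $\nu(a)\ge(k-d)/(2d+1)$.
\end{lemma}

\begin{proof}
Let $u$ be uniformly distributed on the unit sphere. Write $i\to j$ if the ray $a_i+\R_+u$ meets $\Phi_{\{i,j\}}$, and let $p_{ij}$ be the probability of this event. For fixed $i$, the sets $\Phi_{\{i,j\}}$ are disjoint parts of the boundary of the Voronoi cell of $a_i$. The ray meets this boundary at most once, so $\sum_jp_{ij}\le1$. The reflection in $H_{\{i,j\}}$ exchanges $a_i$ and $a_j$ and fixes $\Phi_{\{i,j\}}$, whence $p_{ij}=p_{ji}$.

Almost surely the heights $a_i\cdot u$ are distinct. Almost surely, too, no ray $a_i+\R_+u$ contains a point equidistant from $a_i$ and two other points of $a$, because such points lie in finitely many affine subspaces of dimension at most $d-2$. If $a_i$ is not the highest point, its ray leaves its Voronoi cell. It does so at a point $a_i+tu\in\Phi_{\{i,j\}}$, and then $2t\,u\cdot(a_j-a_i)=|a_j-a_i|^2>0$. Thus $i\to j$ for some higher neighbour $j$.

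Apply this to the highest vertex of each of the $n$ components of $G(a)-Y$. With at most one exception, it points to a vertex of $Y$. Taking expectations,
$$
n-1\le\sum_{j\in Y}\sum_ip_{ij}=\sum_{j\in Y}\sum_ip_{ji}\le|Y| .
$$
In particular, $G(a)$ is connected.

By a theorem of Win \cite{Win}, a connected graph has a spanning tree of maximum degree at most $3$ if the removal of any vertex set $Y$ leaves at most $|Y|+2$ components. Root such a tree at a leaf, so that every vertex has at most two children. As long as more than $d$ vertices remain, take a vertex farthest from the root among those with at least $d+1$ descendants, itself included, and remove these descendants. Each removed subtree has between $d+1$ and $2d+1$ vertices, and so contains a subtree with exactly $d+1$. At most $d$ vertices are left at the end. Therefore $k\le(2d+1)\nu(a)+d$.
\end{proof}

For Delaunay triangulations in the plane, the bound $|Y|+1$ is due to Dillencourt \cite{Dil}; see Biniaz \cite{Bin} for a short proof of their toughness. Those arguments also count angles, and they rely on planarity.

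\end{document}
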